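# Limits of Rank-Preserving Discretization for Discrete Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a latent variable remains visible after its continuous child is discretized. Chen et al. (2025) showed that a complete child of an $r$-state latent variable has a full-rank discretization, but gave no bound on its distance from rank deficiency. We measure completeness by the smallest squared canonical correlation $\kappa$ between parent and child. For a uniform latent variable, $\kappa\le 1/r$, and $k\ge 2r$ measurable cells, we prove that the best value that can be guaranteed after discretization is, up to absolute constants,

$$\kappa\cdot\min\Big\{1,\ \frac1r\log\Big(1+\frac{k}{\log(1/\kappa)}\Big)\Big\}.$$

Thus $r$ cells preserve the rank, whereas preserving a small fixed fraction of $\kappa$ takes $e^{\Theta(r)}\log(1/\kappa)$ cells in the worst case. We also determine the optimal order when $\kappa\ge r^{-\alpha}$ for a fixed $\alpha<1$. As an application, we construct a conditional independence problem on $m$ latent variables in which any discretization fixed before sampling multiplies the required sample size by at least $(cr/\log k)^m$.

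## 1. Introduction

Discrete latent confounders, such as disease states or skill levels, are often measured through continuous indicators. Methods that learn their causal structure from contingency tables must first turn each indicator into a categorical variable. Their reliability depends on what this step preserves.

Two lines of research address this question. The first concerns identifiability. It shows that a suitable discretization preserves the linear independence of conditional distributions (Allman et al., 2009; Liu et al., 2024). Chen et al. (2025) use this fact to carry tensor rank methods (Chen et al., 2024) over to mixed-type data. These results are qualitative: the resulting table could be arbitrarily close to one of lower rank. The second line gives quantitative guarantees for a single number, such as a divergence (Pensia et al., 2024) or a mutual information (Bhatt et al., 2021). A rank condition needs more, because every contrast between latent states must survive in the same partition.

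How far, then, can the existence of a full-rank discretization be strengthened? We find two obstacles. The posterior of the latent variable may point in many directions, and its distance from the prior may range over many scales. For weak observations of a uniform latent variable and at least $2r$ cells, these two obstacles account for the entire loss.

We make three contributions. (1) We construct complete observations for which every discretization of moderate size is poorly conditioned. (2) We prove a matching guarantee that holds for all contrasts simultaneously, with as few as $2r$ cells. (3) We derive consequences for rank tests, conditional independence tests, and equal-frequency binning of Gaussian mixtures.

## 2. Complete Observations of Discrete Latent Confounders

Let $L$ take each value in $[r]$ with positive probability, where $r\ge2$, and put $d=r-1$. Let $H=\{g:\mathbb E g(L)=0\}$, with inner product $\langle g,g'\rangle=\mathbb E[g(L)g'(L)]$. For an observed variable $Y$, define $Z(Y)\in H$ and an operator $\Sigma_Y$ on $H$ by

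$$Z_l(y)=\frac{\mathbb P(L=l\mid Y=y)}{\mathbb P(L=l)}-1,\qquad \Sigma_Y=\mathbb E[ZZ^\top].$$

Then $\langle Z(Y),g\rangle=\mathbb E[g(L)\mid Y]$. We write $\Sigma_Y(g)=\langle g,\Sigma_Yg\rangle$. Logarithms are natural unless a base is shown, and $c,C$ are positive absolute constants that may change between occurrences.

**Definition 2.1 (Completeness modulus).** The modulus of $Y$ is $\kappa(Y)=\lambda_{\min}(\Sigma_Y)$. We also write $\bar\kappa(Y)=\operatorname{tr}(\Sigma_Y)/d\ge\kappa(Y)$.

The completeness condition of Chen et al. (2025, Condition 3.3) says exactly that $\kappa(X)>0$. For a discrete $Y$, the table $\mathbb P(Y\mid L)$ has rank $r$ exactly when $\kappa(Y)>0$.

A *continuous observation* is a real random variable $X$ without atoms. A *$k$-cell discretization* $\tilde X$ is a measurable function of $X$ with at most $k$ values. Jensen's inequality gives $\Sigma_{\tilde X}\preceq\Sigma_X$.

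**Definition 2.2 (Best guarantee).** For uniform $L$, let

$$\Phi(r,k,\kappa)=\inf_{X:\ \kappa(X)\ge\kappa}\ \sup_{\tilde X}\ \kappa(\tilde X),$$

where $X$ ranges over continuous observations and $\tilde X$ over their $k$-cell discretizations.

The discretization may depend on the true joint law of $(L,X)$. An upper bound on $\Phi$ therefore limits every rule for choosing cells.

**Goal.** We seek the order of $\Phi$ in all three parameters.

## 3. Limits of Discretization under Completeness

We first recall the qualitative result and then give its quantitative form (Theorem 3.3). All proofs are in Appendix B.

### 3.1. Background

**Proposition 3.1** (Chen et al., 2025, Proposition 4.2 and its proof). *If $\kappa(X)>0$, there is a partition into finitely many intervals with $\kappa(\tilde X)>0$.*

In fact $r$ cells suffice, and fewer cannot. No quantitative version holds if the cells must be intervals.

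**Example 3.2 (Intervals give no guarantee).** Let $X=J+(L-1+U)/r$, where $J$ is uniform on $[N]$, $U$ is uniform on $(0,1)$, and $J,U,L$ are independent. Then $\kappa(X)=1$. A set of $k-1$ cut points splits at most $k-1$ of the unit intervals, and elsewhere $\tilde X$ depends only on $J$. Hence $\kappa(\tilde X)\le (k-1)/N$, which can be arbitrarily small.

This is why Definition 2.2 allows all measurable cells. Our negative results apply to intervals as a special case.

### 3.2. General Results for Discretization

For $0<\kappa\le1/r$, put

$$\gamma=\gamma(r,k,\kappa)=\min\Big\{1,\ \frac1r\log\Big(1+\frac{k}{\log(1/\kappa)}\Big)\Big\}.$$

**Theorem 3.3 (Optimal discretization of weak observations).** *For all $r\ge2$, $k\ge2r$ and $0<\kappa\le1/r$,*

$$c\,\kappa\gamma\le\Phi(r,k,\kappa)\le C\,\kappa\gamma.$$

*Moreover, there is a continuous observation $X^*$ of a uniform $L$, depending only on $r$ and $\kappa$, such that $\Sigma_{X^*}=\kappa I$ and $\bar\kappa(\tilde X^*)\le C\kappa\gamma$ for every $k\ge r$ and every $k$-cell discretization.*

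The upper bound comes from the following family. Write $\kappa_s=(r-s)/(sd)$.

**Proposition 3.4 (Hard observations).** *Let $s$ and $\Lambda$ be positive integers with $s\le r/2$, and let $0<\kappa\le4^{1-\Lambda}\kappa_s$. There is a continuous observation $X$ of a uniform $L$ with $\Sigma_X=\kappa I$ such that every $k$-cell discretization satisfies*

$$\bar\kappa(\tilde X)\le 400\,\kappa\,\frac{\log(1+k/\Lambda)}{s\log(r/s)}.$$

*Proof sketch.* The observation favors a random set of $s$ latent states, with one of $\Lambda$ strengths. Stronger evidence is rarer, so that all strengths contribute equally to $\Sigma_X$. Up to a constant factor, a cell profits from only one strength. This leaves about $k/\Lambda$ cells per strength, and the information they retain grows logarithmically in their number.

The matching guarantee needs neither a uniform latent variable nor a small modulus.

**Theorem 3.5 (Simultaneous preservation of all contrasts).** *Let $X$ be a continuous observation with $\kappa(X)>0$. Put $W=\Sigma_X^{-1/2}Z(X)$ and $\ell=\log(2\,\mathbb E\|W\|^4)$. For every $k\ge2r$, some $k$-cell discretization satisfies*

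$$\Sigma_{\tilde X}\succeq c\,\min\Big\{1,\ \frac1r\log\Big(1+\frac k\ell\Big)\Big\}\,\Sigma_X.$$

*Proof sketch.* We stratify by $\|W\|$ and use random spherical caps as candidate cells. On average these retain the required share of every contrast. A barrier argument selects $k$ caps that keep this property and rarely overlap heavily. Discarding the region of heavy overlap could destroy a weak direction, so we give each cap a second cell for that region. A second selection then restores the cell count.

**Corollary 3.6 (Number of cells).** *Let $0<\kappa\le1/r$ and $0<\delta\le c$. The least $k$ with $\Phi(r,k,\kappa)\ge\delta\kappa$ satisfies*

$$(e^{c\delta r}-1)\log(1/\kappa)\le k\le\max\{2r,\ \lceil e^{C\delta r}\log(1/\kappa)\rceil\}.$$

For a multi-factor cluster, $r$ is the number of joint states of the latent parents. The required number of cells is then doubly exponential in the number of parents.

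Strong observations behave differently.

**Theorem 3.7 (Strong observations).** *For $k\ge r\ge2$ and $1/r\le\kappa\le1$,*

$$c\,\kappa\min\Big\{1,\frac{\kappa\log k}{\log r}\Big\}\le\Phi(r,k,\kappa)\le C\,\kappa\min\Big\{1,\frac{\kappa\log k}{\log(2r\kappa)}\Big\}.$$

*If $\kappa\ge r^{-\alpha}$ with $\alpha<1$, the bounds agree within a factor $C/(1-\alpha)$.*

For example, let $k\ge 2r$ be polynomial in $r$ and let $\kappa=r^{-\alpha}$ for a fixed $\alpha\ge0$. The best guarantee has order $\kappa^2$ if $\alpha<1$, and order $\kappa\log r/r$ if $\alpha\ge1$.

**Remark 3.8 (Remaining ranges).** We do not prove a matching guarantee for weak observations when $r\le k<2r$. When $r\kappa$ tends to infinity more slowly than every power of $r$, the bounds of Theorem 3.7 may differ, by a factor of at most $O(\log r)$.

## 4. Application in Discrete Latent Structure Models

The algorithm of Chen et al. (2025) uses discretized data to find the rank of a two-way table and to test conditional independence among latent variables. We consider both uses, and then turn to Gaussian mixtures.

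### 4.1. Rank of a Discretized Contingency Table

Let $X_1,X_2$ be continuous observations that are independent given a uniform $L$. Let $\sigma_r$ be the $r$-th singular value of the normalized table

$$\frac{\mathbb P(\tilde X_1=a,\tilde X_2=b)}{\sqrt{\mathbb P(\tilde X_1=a)\,\mathbb P(\tilde X_2=b)}}.$$

It is the spectral distance from this table to the matrices of rank below $r$.

**Corollary 4.1 (Margin of the rank condition).** *Let $0<\kappa\le1/r$ and $k\ge2r$. If both children have modulus at least $\kappa$, some pair of $k$-cell discretizations gives $\sigma_r\ge c\kappa\gamma$. If both have the conditional law of $X^*$, every pair gives $\sigma_r\le C\kappa\gamma$.*

The second statement covers any pair returned by the rank-based search of Chen et al. (2025, Theorem 4.5).

### 4.2. Testing Conditional Independence among Latent Variables

Let $L_1,\dots,L_m$, with $m\ge2$, have $r$ states each. Each has three continuous pure children whose conditional laws are known. The space $H$ and all moduli refer to the uniform distribution on $[r]$. The latent table is

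$$\mathbb P(l_1,\dots,l_m)=r^{-m}\big(1+f(l_1,\dots,l_m)\big),\qquad f\in H^{\otimes m}.$$

We test $f=0$ against $\|f\|=\varepsilon$, with both error probabilities at most $1/3$. We assume $0<\varepsilon\le r^{-m/2}/2$, which ensures $|f|\le1/2$.

In this family, $L_1\perp\!\!\!\perp L_2\mid L_3,\dots,L_m$ holds exactly when $f=0$. For $m=2$, the question is whether two latent variables are adjacent. For $m\ge3$, the alternatives are pure interactions, and we do not require faithfulness.

**Theorem 4.2 (Sample cost of discretization).** *Let $0<\kappa\le1/(4r)$ and $k\ge2r$, and suppose every child has modulus at least $\kappa$. Put $n_0=d^{m/2}/(\varepsilon^2\kappa^m)$.*

1. *$Cn_0$ continuous samples suffice.*
2. *There are $k$-cell discretizations for which $(C/\gamma)^m n_0$ discretized samples suffice.*
3. *For some conditional laws of the children, every choice of $k$-cell discretizations fixed before sampling requires at least $(c/\gamma)^m n_0$ discretized samples.*

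In part 3, discretization multiplies the sample size by at least $(cr/\log k)^m$, whichever test is used.

### 4.3. Cut Points for Gaussian Mixtures

Chen et al. (2025) simulate from Gaussian mixtures and choose cut points using the heuristics of Dougherty et al. (1995). When the components are close, cut points confined to the center of the distribution can do far worse than the best cells.

**Proposition 4.3 (Central cut points).** *Let $r\ge3$, let $L$ be uniform, and let $X=\eta L+N$ with $N$ an independent standard normal variable.*

1. *Fix $T\ge1$. Uniformly over all partitions whose cut points lie in $[-T,T]$, whatever their number,*
$$\limsup_{\eta\to0}\frac{\kappa(\tilde X)}{\kappa(X)}\le\frac{d^2T^{2d}}{d!}.$$
*For $k\ge2$ intervals of equal probability, the limit superior is at most $d^2(2e\log k/d)^d$.*
2. *For all sufficiently small $\eta>0$, some discretization with $2r$ measurable cells has $\kappa(\tilde X)\ge(c/r)\,\kappa(X)$.*

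## 5. Conclusion

Completeness guarantees a full-rank discretization, but the conditioning of that discretization is limited. For uniform latent variables, we determined the best guarantee outside the two ranges in Remark 3.8, and showed that the loss can compound across the variables in a test. Our discretizations use the true measurement mechanism. Learning comparable cells from data remains open.

## A. Related Works

**Quantization.** The modulus $\kappa$ is the smallest principal inertia component (Calmon et al., 2017). For a uniform binary $L$, it is comparable to the squared Hellinger distance between the two conditional laws. The case $r=2$ of Theorem 3.3 is therefore the reverse data processing inequality of Pensia et al. (2024), which is the closest earlier result. Bhatt et al. (2021) preserve a fraction $\delta$ of the mutual information $I$ with roughly $(\log(r/I))^{\delta(r-1)}$ levels. Drach et al. (2026) study the largest canonical correlation under quantization. For $r>2$, preserving either quantity does not ensure full rank. We know of no earlier sharp bound for the smallest canonical correlation as $r$ grows.

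**Lower-Bound Techniques.** Geometrically spaced evidence strengths appear in Bhatt et al. (2021) and Pensia et al. (2024). The logarithmic trace bound for a single sub-Gaussian strength is the argument of Barnes et al. (2020). Proposition 3.4 determines how these two effects interact. Theorem 4.2 hides alternatives in directions that the discretization weakens, following Acharya et al. (2020).

**Sparsification.** Our selection lemma uses the barrier method of Batson et al. (2012), with different objects in the two barriers as in Boutsidis et al. (2014). Gaussian directions are standard in vector quantization (e.g., Gandikota et al., 2021). The new steps are the adaptive overlap costs and the two-cell correction, which turn overlapping caps into a partition without losing any direction.

## B. Proofs

**Notations.** A randomized discretization assigns $x$ to cell $i$ with probability $\varphi_i(x)$. Omitting null cells,

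$$\Sigma_{\tilde X}=\sum_i\frac{\mathbb E[Z\varphi_i]\,\mathbb E[Z\varphi_i]^\top}{\mathbb E\varphi_i}.\tag{1}$$

Randomization can always be removed. For finitely many atomless finite measures $P_l$, there is a measurable partition $(A_i)$ with $P_l(A_i)=\int\varphi_i\,dP_l$ for all $l,i$ (Dvoretzky et al., 1951). We apply this to the laws of $X$ given $L=l$.

We repeatedly use $\log(1+ay)\le a\log(1+y)$ for $a\ge1$ and $y\ge0$.

### B.1. Proof of Proposition 3.4

Let $A$ be a uniformly random $s$-subset of $[r]$, and let $V=(r/s)\mathbf 1_A-1\in H$. By permutation symmetry and $\|V\|^2=r/s-1$, we have $\mathbb E[VV^\top]=\kappa_sI$. Put $\tau=r/(s^2\log(r/s))$.

**Lemma B.1.** *If $h(A)\in[0,1]$ has mean $q>0$, then $\|\mathbb E[Vh]\|\le q\sqrt{2\tau\log(1/q)}$.*

*Proof.* Let $\rho=s/r\le1/2$ and $I_l=\mathbf 1\{l\in A\}$. The inequality of Kearns and Saul (1998) gives

$$\log\mathbb E e^{\lambda(I_l-\rho)}\le\frac{(1-2\rho)\lambda^2}{4\log((1-\rho)/\rho)}\le\frac{\lambda^2}{4\log(1/\rho)}.$$

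The middle term is read as $\lambda^2/8$ at $\rho=1/2$. The second inequality follows from $-\log(1-\rho)\le2\rho\log(1/\rho)$.

The indicators $I_l$ are negatively associated (Joag-Dev and Proschan, 1983). Hence $\mathbb E\prod_l e^{\lambda_lI_l}\le\prod_l\mathbb Ee^{\lambda_lI_l}$ whenever the $\lambda_l$ have a common sign. Split $\langle V,g\rangle=s^{-1}\sum_l(I_l-\rho)g_l$ according to the sign of $g_l$ and apply Cauchy–Schwarz. This yields

$$\mathbb Ee^{\langle V,g\rangle}\le e^{\tau\|g\|^2/2}\qquad(g\in H).$$

For $u=\mathbb E[Vh]/q$, Jensen's inequality now gives $e^{\langle u,g\rangle}\le q^{-1}e^{\tau\|g\|^2/2}$. Take $g=u/\tau$. ∎

**Construction.** Put $\beta=\kappa/(\Lambda\kappa_s)$ and $p_j=\beta4^j$ for $0\le j<\Lambda$. The hypothesis gives $\sum_jp_j\le1$. Independently of $A$, let $J=j$ with probability $p_j$, and let $J=\infty$ otherwise.

Set $Z=2^{-J}V$ and draw $L=l$ with conditional probability $(1+Z_l)/r$. Since $\mathbb EZ=0$, the variable $L$ is uniform. Let $X$ be an integer code for $(J,A)$ plus an independent uniform variable on $(0,1)$. Then

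$$\Sigma_X=\sum_jp_j4^{-j}\kappa_sI=\kappa I.$$

**One cell.** Fix a cell of probability $\nu>0$. For $0\le j<\Lambda$, let $q_j$ be its probability given $J=j$, and let $q^*=\max_jq_j$. The function $F(q)=q\log(e/q)$ is increasing and concave on $[0,1]$. By Lemma B.1, the contribution of the cell to the trace of (1) is at most

$$2\tau\beta\Big(\sum_j\sqrt{p_jq_j/\nu}\,\sqrt{F(q_j)}\Big)^2.\tag{2}$$

This is zero if $q^*=0$. Otherwise the numbers $u_j=p_jq^*/\nu$ form a geometric sequence with ratio 4.

- If $u_j\le1$, the $j$-th summand is at most $\sqrt{u_jF(q^*)}$. These summands total at most $2\sqrt{F(q^*)}$.
- If $u_j>1$, use $p_jq_j\le\nu$, which also gives $q_j\le q^*/u_j$. Since
$$F(q^*/u_j)\le F(q^*)\frac{1+\log u_j}{u_j}\le2F(q^*)u_j^{-1/2},$$
these summands total at most $\sqrt{2F(q^*)}/(1-2^{-1/2})\le5\sqrt{F(q^*)}$.

Thus (2) is at most $98\tau\beta F(q^*)$.

**All cells.** For each $j$, the numbers $q_j$ sum to one over the cells. The numbers $q^*$ therefore sum to at most $\Lambda$, and concavity gives

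$$\sum_{\text{cells}}F(q^*)\le kF(\min\{1,\Lambda/k\})\le2\Lambda\log(1+k/\Lambda).$$

Consequently,

$$\bar\kappa(\tilde X)\le196\,\kappa\,\frac{\tau}{d\kappa_s}\log(1+k/\Lambda).$$

Finally, $\tau/(d\kappa_s)=r/(s(r-s)\log(r/s))\le2/(s\log(r/s))$. ∎

### B.2. Proof of Theorem 3.5

We first give a selection lemma.

**Lemma B.2 (Selection with adaptive costs).** *There are $\Lambda$ groups of items, each with a probability distribution. Each item has a vector $v\in\mathbb R^d$, and $M=\sum_j\mathbb E_j[vv^\top]$ is positive definite. Fix $n\ge2d$. Before each of $n$ rounds, every item receives a cost $\chi\ge0$, which may depend on earlier choices and satisfies $\mathbb E_j\chi\le1$ for every $j$.*

*One can choose an item and a weight $0<\omega_i\le\Lambda/(n+\Lambda)$ in each round so that*

$$\sum_{i=1}^n\omega_iv_iv_i^\top\succeq\frac{n}{36(n+\Lambda)}M,\qquad\sum_{i\text{ in group }j}\omega_i\chi_i\le1\quad\text{for every }j.$$

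*Proof.* A linear change of coordinates makes $M=I$. We maintain a matrix $A$, a number $a$, and gaps $b_j>0$ such that

$$A\succ aI,\qquad\operatorname{tr}(A-aI)^{-1}\le\tfrac34,\qquad\sum_j1/b_j\le1.$$

Initially $A=0$, $a=-4d/3$ and $b_j=\Lambda$.

*Matrix barrier.* The invariants imply $A\succ(a+1)I$. Put

$$B=(A-(a+1)I)^{-1},\quad\Delta=\operatorname{tr}B-\operatorname{tr}(A-aI)^{-1},\quad\mathcal L(v)=\frac{v^\top B^2v}{\Delta}-v^\top Bv.$$

By the Sherman–Morrison formula, the update $(A,a)\mapsto(A+tvv^\top,a+1)$ preserves the matrix invariants whenever $t>0$ and $t\mathcal L(v)\ge1$.

Let $x_i$ and $y_i$ be corresponding eigenvalues of $B$ and $(A-aI)^{-1}$. Then $x_i-y_i=x_iy_i$ and $\Delta=\sum x_iy_i$. Cauchy–Schwarz gives $\Delta^2\le\sum y_i\sum x_i^2y_i\le\sum x_i^2y_i$. Hence

$$\sum_j\mathbb E_j\mathcal L(v)=1+\frac{\sum x_i^2y_i}{\Delta}-\sum y_i-\Delta\ge\frac14.$$

*Cost barrier.* Put

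$$D=\sum_j\frac1{b_j(b_j+1)},\qquad U_j=\frac1{D(b_j+1)^2}+\frac1{b_j+1}.$$

Then $\sum_jU_j\le2$. Increasing every gap by one lowers $\sum_j1/b_j$ by $D$. If $z\ge0$ and $zU_j\le1$, then $z<b_j+1$ and

$$\frac1{b_j+1-z}-\frac1{b_j+1}\le D.$$

We may therefore also subtract $z$ from the $j$-th gap.

*One round.* Since $\sum_j\mathbb E_j(U_j\chi+1/\Lambda)\le3$, some item in some group $j$ satisfies $12\mathcal L(v)\ge U_j\chi+1/\Lambda$. Choose it and set $w=(U_j\chi+1/\Lambda)^{-1}\le\Lambda$. Perform both updates, with $t=12w$ and $z=w\chi$. Assign the item the weight $\omega=w/(n+\Lambda)$.

After $n$ rounds, $12\sum_iw_iv_iv_i^\top\succeq(n-4d/3)I\succeq(n/3)I$. The gaps are still positive, so $\sum w_i\chi_i\le n+\Lambda$ in each group. ∎

We now prove the theorem. We work with $W$, which satisfies $\mathbb E[WW^\top]=I$.

**Step 1: Strata.** Let $j^*$ be the least integer with $4^{j^*}\ge2\mathbb E\|W\|^4$. Define

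$$E_0=\{\|W\|\le1\},\qquad E_j=\{2^{j-1}<\|W\|\le2^j\}\quad(1\le j\le j^*).$$

Discard null strata, let $\Lambda\le4\ell$ be the number remaining, and put $P_j=\mathbb P(E_j)$. The complement of their union $E$ contributes at most $4^{-j^*}\mathbb E\|W\|^4\le1/2$ to $\mathbb E\|W\|^2$. Thus

$$\mathbb E[WW^\top\mathbf 1_E]\succeq I/2.\tag{3}$$

On $E_j$ we have $4^j\le1+4\|W\|^2$.

**Step 2: Candidate cells.** Put $q=\frac12(1+k/\Lambda)^{-1/2}$. For a standard normal $N$ with density $\phi$, choose $t\ge0$ with $\mathbb P(N>t)=q$. Let $\mu=\mathbb E[N\mid N>t]=\phi(t)/q$. Then $\mu\ge t$ and $\mathbb E[N^2\mid N>t]=1+t\mu$. Using $\log y\le y/e$, we also obtain

$$\log(1/q)=\tfrac12t^2+\tfrac12\log(2\pi\mu^2)\le2\mu^2.\tag{4}$$

Let $\theta=W/\|W\|$, taking any unit vector when $W=0$. An item of group $j$ is indexed by $G\sim\mathcal N(0,I_d)$ and consists of

$$h(x)=\mathbf 1_{E_j}\frac{\|W\|}{2^j}\mathbf 1\{\langle\theta,G\rangle>t\},\qquad\nu=\mathbb E_Xh+qP_j,\qquad v=\frac{\mathbb E_X[Wh]}{\sqrt{q\nu}}.$$

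We have $0\le h\le1$. For every $x$ and every unit vector $b$,

$$\mathbb E_Gh\le q,\qquad\mathbb E_G[hG]=\mathbf 1_{E_j}\frac{q\mu W}{2^j},\qquad\mathbb E_G[h\langle b,G\rangle^2]\le\mathbf 1_{E_j}\,q\,(1+\mu^2\langle b,\theta\rangle^2).$$

The middle identity and (3) give

$$\frac\mu2\le\sum_j\mathbb E_G\Big[\langle b,v\rangle\,2^j\sqrt{\nu/q}\,\langle b,G\rangle\Big].$$

The last inequality gives

$$\sum_j4^j\,\mathbb E_G\Big[\frac\nu q\langle b,G\rangle^2\Big]\le\mathbb E\big[(1+4\|W\|^2)(2+\mu^2\langle b,\theta\rangle^2)\big]\le10d+5\mu^2.$$

By Cauchy–Schwarz and (4), the matrix $M=\sum_j\mathbb E_G[vv^\top]$ satisfies

$$M\succeq\frac{\mu^2}{40d+20\mu^2}I\succeq c\min\Big\{1,\frac{\log(4+4k/\Lambda)}d\Big\}I.\tag{5}$$

**Step 3: Selection with little overlap.** Apply Lemma B.2 with $n=k$. Let $S(x)=q^{-1}\sum_i\omega_ih_i(x)$, summed over the items chosen so far. Let $Q_j$ be the probability law on $E_j$ whose density with respect to the law of $X$ is proportional to $e^{S/(4q)}$. Give each item of group $j$ the cost

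$$\chi=\tfrac12\big(1+q^{-1}\mathbb E_{Q_j}h\big).$$

Its mean is at most one, because $\mathbb E_Gh\le q$ pointwise.

Every chosen weight satisfies $\omega\le\Lambda/(k+\Lambda)=4q^2$. Since $e^y\le1+2y$ on $[0,1]$, choosing an item of group $j$ raises $\log\mathbb E[e^{S/(4q)}\mid E_j]$ by at most

$$\frac{\omega\,\mathbb E_{Q_j}h}{2q^2}\le\frac{\omega\chi}q.$$

Items of other groups leave this quantity unchanged. It starts at zero and hence ends at most $1/q$. For the final $S$, Markov's inequality gives

$$\mathbb P(S>7\mid E_j)\le e^{-3/(4q)}\le q^2,\tag{6}$$

where we used $2q\log(1/q)\le2/e<3/4$. Every cost is at least $1/2$, so the weights in each group sum to at most 2. Thus $S\le2/q$ everywhere.

**Step 4: A partition.** For each selected item, form two cells with assignment probabilities

$$\varphi_i=\frac{\omega_ih_i}{7q}\mathbf 1\{S\le7\},\qquad\varphi_i'=\frac{\omega_ih_i}2\mathbf 1\{S>7\}.$$

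These sum to at most one at every point. One further cell receives the remainder. Call the resulting variable $Y$. It has at most $2k+1$ values.

Fix a vector $b$, and let item $i$ belong to group $j$. By Cauchy–Schwarz and (6),

$$\frac{(\mathbb E[\langle b,W\rangle\varphi_i])^2}{\mathbb E\varphi_i}+\frac{(\mathbb E[\langle b,W\rangle\varphi_i'])^2}{\mathbb E\varphi_i'}\ge\frac{\omega_i}q\cdot\frac{(\mathbb E[\langle b,W\rangle h_i])^2}{7\,\mathbb Eh_i+(2/q)q^2P_j}\ge\frac{\omega_i}7\langle b,v_i\rangle^2.$$

Sum over $i$ and use (1), Lemma B.2 and (5). With $y=k/\Lambda$, we obtain

$$\Sigma_Y\succeq c\,\frac y{1+y}\min\Big\{1,\frac{\log(4+4y)}d\Big\}\Sigma_X\succeq\frac c2\min\Big\{1,\frac{\log(1+y)}d\Big\}\Sigma_X.$$

The last inequality follows by treating $y\ge1$ and $y\le1$ separately.

**Step 5: Reducing to $k$ cells.** Apply Lemma B.2 again. Each non-null cell of $Y$ is now a group with one item of cost one, whose outer product $vv^\top$ is its term in (1). Take $n=k-1\ge2d$.

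Each cell receives total weight at most one. The terms of the selected cells therefore sum to at least $\frac{k-1}{108k}\Sigma_Y$. Keep these cells and merge all the others into one. Since $\Lambda\le4\ell$, this proves the theorem. ∎

### B.3. Proof of Theorem 3.3 and Corollary 3.6

*Lower bound.* For uniform $L$ we have $\|Z\|^2\le r$, so $\|W\|^2\le r/\kappa$. Since $\mathbb E\|W\|^2=d$ and $\kappa\le1/r$,

$$2\mathbb E\|W\|^4\le2r^2/\kappa\le\kappa^{-4}.$$

Apply Theorem 3.5 with $\ell\le4\log(1/\kappa)$.

*Upper bound.* Take $s=\lfloor r/2\rfloor$, so that $s\ge r/3$ and $\kappa_s\ge1/r$. Take $\Lambda=1+\lfloor\log_4(1/(r\kappa))\rfloor$. Proposition 3.4 gives an observation $X^*$ with

$$\bar\kappa(\tilde X^*)\le C\kappa r^{-1}\log(1+k/\Lambda).$$

If $\kappa\le r^{-2}$, then $\Lambda\ge\frac13\log(1/\kappa)$. Otherwise $\log(1/\kappa)\le2\log k\le2\sqrt k$, and so $\log(1+k/\log(1/\kappa))\ge\frac14\log(1+k)$. In both cases,

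$$\log(1+k/\Lambda)\le4\log\big(1+k/\log(1/\kappa)\big).$$

Together with $\bar\kappa(\tilde X^*)\le\kappa$, this proves the theorem.

For the corollary, note that $\Phi=0$ when $k<r$, and solve the two bounds for $k$. ∎

### B.4. Proof of Theorem 3.7

*Lower bound.* Let $t=\lfloor\log k/\log r\rfloor\ge1$. Given $X$, draw $L_1',\dots,L_t'$ independently from the posterior of $L$, and let $\tilde X$ be this tuple. It has at most $k$ values.

For $g\in H$, the statistic $u=t^{-1}\sum_ig(L_i')$ satisfies $\mathbb E[u\,g(L)]=\Sigma_X(g)$ and $\mathbb Eu^2\le\Sigma_X(g)+\|g\|^2/t$. Cauchy–Schwarz gives

$$\Sigma_{\tilde X}(g)\ge\frac{\Sigma_X(g)^2}{\Sigma_X(g)+\|g\|^2/t}\ge\frac{t\kappa}{1+t\kappa}\Sigma_X(g).$$

*Upper bound.* Apply Proposition 3.4 with $\Lambda=1$ and $s=\max\{1,\lfloor1/(2\kappa)\rfloor\}$. We have $\kappa_s\ge\kappa$, $s\ge1/(4\kappa)$ and $r/s\ge\max\{2,r\kappa\}$. Hence $s\log(r/s)\ge\log(2r\kappa)/(8\kappa)$. Combine the resulting bound with $\kappa(\tilde X)\le\kappa$. ∎

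### B.5. Proof of Corollary 4.1

Let $T_i$ map a function of $L$ to its conditional expectation given $\tilde X_i$. In orthonormal bases, the normalized table is $T_1T_2^\top$, and $T_i^\top T_i=1\oplus\Sigma_{\tilde X_i}$. By polar decomposition, $\sigma_r$ is the smallest singular value of $\Sigma_{\tilde X_1}^{1/2}\Sigma_{\tilde X_2}^{1/2}$. Therefore

$$\sqrt{\kappa(\tilde X_1)\kappa(\tilde X_2)}\le\sigma_r\le(\det\Sigma_{\tilde X_1}\det\Sigma_{\tilde X_2})^{1/(2d)}\le\sqrt{\bar\kappa(\tilde X_1)\bar\kappa(\tilde X_2)}.$$

Apply Theorem 3.3. ∎

### B.6. Proof of Theorem 4.2

Let $Y_i$ denote the data retained from the children of $L_i$, and put $\mathbf Z=\bigotimes_iZ(Y_i)$. Relative to the null, one sample has likelihood ratio $1+\langle f,\mathbf Z\rangle$. This is a conditional mean of $1+f$, so it is at most $3/2$. Under the null, $\mathbf Z$ has mean zero and covariance $\boldsymbol\Sigma=\bigotimes_i\Sigma_{Y_i}$.

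*Parts 1 and 2.* Retain one child of each latent variable, and suppose that $\kappa(Y_i)\ge\lambda$ for all $i$. The vector $\boldsymbol\Sigma^{-1}\mathbf Z$ has mean $f$ and covariance at most $\sigma^2I$, where $\sigma^2=2\lambda^{-m}$.

Let $R$ be the inner product of its averages over two independent samples of size $n$. Then

$$\mathbb ER=\|f\|^2,\qquad\operatorname{Var}R\le2\varepsilon^2\sigma^2/n+d^m\sigma^4/n^2.$$

By Chebyshev's inequality, thresholding $R$ at $\varepsilon^2/2$ succeeds when $n\ge36d^{m/2}\sigma^2/\varepsilon^2$. Take $\lambda=\kappa$ for part 1. For part 2, Theorem 3.3 gives $\lambda=c\kappa\gamma$.

*Part 3.* Take the observation $X^*$ for modulus $4\kappa$, and halve its vector $Z$ while keeping the marginal law of $X^*$. This divides $\Sigma_{X^*}$ and every $\Sigma_{\tilde X^*}$ by four. Give every child the resulting conditional law.

Each child has modulus $\kappa$. Since $\gamma(r,k,4\kappa)\le3\gamma(r,k,\kappa)$, each discretized child has $\bar\kappa\le C\kappa\gamma$. Its likelihood ratios $1+Z_l$ lie in $[1/2,2]$.

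Let $Y_i$ be the triple of discretized children of $L_i$. Its posterior-to-prior ratios are at most 64. On $[0,64]$,

$$(x-1)^2/128\le x\log x-x+1\le(x-1)^2.$$

Mutual information is subadditive over conditionally independent children. Hence

$$\operatorname{tr}\Sigma_{Y_i}\le128\,I(L_i;Y_i)\le128\sum_{a=1}^3\operatorname{tr}\Sigma_{\tilde X_{ia}}\le Cd\kappa\gamma.$$

At least $d/2$ eigenvalues of each $\Sigma_{Y_i}$ are thus at most $2C\kappa\gamma$. So $\boldsymbol\Sigma$ has $D\ge(d/2)^m$ orthonormal eigenvectors $e_a$ with eigenvalues at most $\lambda=(2C\kappa\gamma)^m$.

Draw $f=\varepsilon D^{-1/2}\sum_a\pm e_a$ with independent fair signs, and let $f'$ be an independent copy. For $n$ samples, the chi-square divergence of this mixture from the null satisfies

$$1+\chi^2=\mathbb E(1+\langle f,\boldsymbol\Sigma f'\rangle)^n\le\mathbb Ee^{n\langle f,\boldsymbol\Sigma f'\rangle}\le\exp\Big(\frac{n^2\varepsilon^4\lambda^2}{2D}\Big).$$

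If $n\le\sqrt D/(2\varepsilon^2\lambda)$, the total variation distance is at most $\frac12\sqrt{e^{1/8}-1}<1/3$. No test then has both errors at most $1/3$. This threshold is at least $(c/\gamma)^mn_0$. ∎

### B.7. Proof of Proposition 4.3

Let $\mathrm{He}_j$ be the monic Hermite polynomials. They are orthogonal under the standard normal law, with $\mathbb E\,\mathrm{He}_j(N)^2=j!$. For $y\ge0$,

$$\phi(x-y)=\phi(x)\sum_{j\ge0}\frac{y^j\mathrm{He}_j(x)}{j!},\qquad\sum_{j\ge0}\frac{y^j|\mathrm{He}_j(x)|}{j!}\le e^{y|x|+y^2/2}.$$

For $P=\sum_{j=1}^da_j\mathrm{He}_j$, let $g_P\in H$ solve $\eta^j\mathbb E[g_P(L)L^j]/j!=a_j$ for $1\le j\le d$. By the Vandermonde determinant, $P\mapsto g_P$ is a linear bijection onto $H$. Moreover, $\eta^dg_P\to a_dg_*$ as $\eta\to0$, for a fixed $g_*\ne0$. For fixed $r$ and $P$, it follows that

$$\mathbb E[g_P(L)\phi(x-\eta L)]=\phi(x)\big(P(x)+O(\eta e^{r|x|})\big).$$

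The density of $X$ divided by $\phi$ tends to one. For $\eta\le1$, it lies between $e^{-r|x|-r^2/2}$ and $e^{r|x|}$. Write $X_T$ and $N_T$ for $X$ and $N$ clipped to $[-T,T]$. Dominated convergence gives

$$\Sigma_X(g_P)\to\mathbb EP(N)^2,\qquad\Sigma_{X_T}(g_P)\to\mathbb E\big(\mathbb E[P(N)\mid N_T]\big)^2.$$

These are quadratic forms in the coefficients of $P$, so the convergence is uniform on bounded sets. In particular,

$$\frac{\eta^{2d}}{\kappa(X)}\to\max_{P\ne0}\frac{a_d^2\|g_*\|^2}{\mathbb EP(N)^2}=\frac{\|g_*\|^2}{d!}.\tag{7}$$

*Part 1.* Take $P(x)=x^d-(d-1)x^{d-2}$. Since $P\phi=-(x^{d-1}\phi)'$, it has mean zero, and $a_d=1$. On $[-T,T]$ we have $|P|\le dT^d$. On either tail, its conditional mean has absolute value

$$T^{d-1}\phi(T)/\mathbb P(N>T)\le T^{d-1}(T+1/T)\le dT^d.$$

Thus $\limsup\kappa(X_T)/\eta^{2d}\le d^2T^{2d}/\|g_*\|^2$. Every partition in question is almost surely a function of $X_T$, so multiplying by (7) proves the first bound.

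For intervals of equal probability and small $\eta$, all cut points lie in $[-\sqrt{2\log k},\sqrt{2\log k}]$. The second bound follows from $d!\ge(d/e)^d$.

*Part 2.* We have

$$\|W(x)\|^2=\max_{g\ne0}\frac{\mathbb E[g(L)\mid X=x]^2}{\Sigma_X(g)}\longrightarrow\sum_{j=1}^d\frac{\mathrm{He}_j(x)^2}{j!}.$$

The bounds above dominate $\|W(x)\|$ by an exponential in $|x|$, uniformly for small $\eta$. Gaussian hypercontractivity states that $\mathbb EP(N)^4\le9^d(\mathbb EP(N)^2)^2$ for polynomials of degree at most $d$ (Janson, 1997, Chapter 5). Hence $\lim\mathbb E\|W\|^4\le d^29^d$, and $\ell\le Cr$ for small $\eta$. Theorem 3.5 with $k=2r$ completes the proof. ∎
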